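# A Short Proof That Training a Perceptron with Programmable Synaptic Delays Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šíma proved that it is NP-hard to decide whether a perceptron with adjustable real weights and synaptic delays can fit a given training set. His reduction uses gadgets that force the input pulses to be synchronized. We give a direct reduction from satisfiability that needs no gadgets. It has one input per variable, one positive example per clause, and the zero vector as its only negative example. A satisfying assignment is read from the signs of the weights, whatever the delays are. A slightly longer version of the argument works for binary inputs. It reproves the NP-hardness results of Maass and Schmitt for binary delays and of Šíma and Sgall for arbitrary delays, both with adjustable weights, and it gives the hardness of approximate training as well.

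## 1 Perceptrons with Delayed Inputs

We work with the neuron model of [8]. A neuron $\mathcal N$ with $n$ inputs is specified by a *bias* $w_0\in\mathbb R$, *weights* $w_1,\dots,w_n\in\mathbb R$, and real *delays* $d_1,\dots,d_n\ge 0$. It receives a vector of *firing rates* $\boldsymbol x=(x_1,\dots,x_n)\in[-1,1]^n$. Input $i$ acts on the neuron only during the interval $D_i=[d_i,d_i+1)$, so the *excitation* at time $t\ge0$ is

$$\xi(t)=w_0+\sum_{i:\;t\in D_i}w_ix_i\,. \tag{1}$$

The neuron *fires* on $\boldsymbol x$, written $y_{\mathcal N}(\boldsymbol x)=1$, if $\xi(t)\ge0$ for some $t\ge0$. Otherwise $y_{\mathcal N}(\boldsymbol x)=0$.

Two familiar units are special cases. Setting every delay to zero gives the ordinary perceptron. Restricting the firing rates to $\{0,1\}$ gives the *spiking neuron* with binary coded inputs of Maass and Schmitt [3].

Our aim is to simplify the proof that $\mathcal N$ is hard to train. Section 2 contains the whole proof of the main theorem of [8]. Section 3 extends the method to spiking neurons. The two reductions rely on no outside result except the NP-completeness of satisfiability.

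## 2 Training a Perceptron with Delays Is Hard

A *training set* $T$ is a finite set of examples $(\boldsymbol x;b)$ with rational $\boldsymbol x\in[-1,1]^n$ and $b\in\{0,1\}$. An example is *positive* if $b=1$ and *negative* if $b=0$. Exact training corresponds to the following decision problem.

**Consistency Problem for Neuron $\mathcal N$** (CPN)
*Instance:* A training set $T$.
*Question:* Can the bias, weights, and delays be chosen so that $y_{\mathcal N}(\boldsymbol x)=b$ for all $(\boldsymbol x;b)\in T$?

With zero delays this is a linear program. Maass and Schmitt [3] proved NP-completeness for delays in $\{0,1\}$ and asked what happens when the delays are unbounded. Šíma [8, Theorem 1] proved that CPN is NP-hard for arbitrary real delays. His reduction from set splitting uses eleven families of examples and seven levels of firing rates. Ten of the families serve to *synchronize* the pulses, that is, to force each $D_i$ to equal one of two reference intervals. The splitting is then read from the delays.

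We store the solution in the signs of the weights instead. A neuron with negative bias can fire only if some product $w_ix_i$ is positive. This condition does not involve the delays, and it is already a clause in the signs of the weights. For weights $\pm1$, bias $-1$, rates in $\{-1,0,1\}$, and disjoint pulses, it is also sufficient.

Encoding clauses as signed vectors and truth values as signs of weights is a known device. See, for example, the reduction of Manurangsi and Reichman for two rectified linear units [4, Theorem 6], and compare Megiddo's reduction for polyhedral separability [5]. What we observe is that for $\mathcal N$ this encoding, together with the zero vector, is the entire reduction.

**Theorem 1.** *CPN is NP-hard, even for firing rates in $\{-1,0,1\}$.*

*Proof.* We reduce from the following NP-complete problem [2].

**Satisfiability Problem** (SAT)
*Instance:* Clauses $C_1,\dots,C_r$, each a set of literals over Boolean variables $v_1,\dots,v_n$.
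*Question:* Is there a truth assignment under which every clause contains a true literal?

Clauses containing both a variable and its negation are always satisfied, so we may assume that there are none. Encode $C_k$ by the vector $\boldsymbol x_k$ with

$$x_{ki}=\begin{cases}1&\text{if } v_i\in C_k\,,\\ -1&\text{if } \bar v_i\in C_k\,,\\ 0&\text{otherwise.}\end{cases}$$

Write an assignment as $\boldsymbol a\in\{-1,1\}^n$, where $1$ means true. Then $\boldsymbol a$ satisfies $C_k$ iff $a_ix_{ki}=1$ for some $i$. The training set, computable in polynomial time, is

$$T=\{(\boldsymbol 0;0),\ (\boldsymbol x_1;1),\ \dots,\ (\boldsymbol x_r;1)\}\,. \tag{2}$$

Suppose that $\boldsymbol a$ satisfies all the clauses. Put

$$w_0=-1\,,\qquad w_i=a_i\,,\qquad d_i=i\qquad(i=1,\dots,n)\,.$$

On input $\boldsymbol 0$ the excitation is always $-1$, so $\mathcal N$ does not fire. On input $\boldsymbol x_k$, choose $i$ with $a_ix_{ki}=1$. The time $t=i$ lies in $D_i$ and in no other $D_j$. Hence $\xi(i)=-1+1=0$, and $\mathcal N$ fires.

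Conversely, suppose that some neuron, with arbitrary real weights and delays, is consistent with $T$. The negative example gives $w_0<0$. For each $k$, the excitation (1) on input $\boldsymbol x_k$ is nonnegative at some time, so $w_ix_{ki}>0$ for some $i$. Therefore the assignment with $a_i=1$ when $w_i>0$, and $a_i=-1$ otherwise, satisfies every clause. □

The usual argument of Pitt and Valiant [6] now applies. Run a polynomial-time proper PAC learner, within its time bound, on the uniform distribution over (2) with error parameter $1/(|T|+1)$. Accept iff it returns a neuron consistent with $T$, which can be checked by evaluating (1) at the times $0$, $d_i$, and $d_i+1$. This is an RP algorithm for SAT.

**Corollary 2.** *Proper PAC learning of perceptrons with programmable delays in polynomial time would imply $RP=NP$.*

## 3 Binary Firing Rates Do Not Make Training Easier

The reduction above uses negative firing rates, as does the one in [8]. Šíma and Sgall [7] later proved NP-completeness for binary rates and arbitrary delays, again by synchronization, and so answered the question of [3]. We show that synchronization is not needed for this hardness result either.

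Identify a binary input vector with the set of its coordinates that equal $1$. Let $X$ and $Y$ be disjoint sets of inputs. By (1), passing from $X$ to $X\cup Y$ adds $\sum_{i\in Y:\,t\in D_i}w_i$ to the excitation at time $t$. If $\mathcal N$ fires on exactly one of the two sets, then comparing the excitations at a firing time gives

$$y_{\mathcal N}(X)=0,\quad y_{\mathcal N}(X\cup Y)=1\quad\Longrightarrow\quad w_i>0\ \text{ for some } i\in Y\,, \tag{3}$$

$$y_{\mathcal N}(X)=1,\quad y_{\mathcal N}(X\cup Y)=0\quad\Longrightarrow\quad w_i<0\ \text{ for some } i\in Y\,. \tag{4}$$

These implications express that $y_{\mathcal N}$ is *unate*, meaning nondecreasing or nonincreasing in each variable. The next reduction is thus related to the known hardness of fitting a unate function to Boolean data (see [1]).

**Theorem 3.** *Fix any set $\Delta$ with $\{0,1\}\subseteq\Delta\subseteq[0,\infty)$. CPN remains NP-hard when the firing rates are binary and the delays must belong to $\Delta$.*

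*Proof.* Given a SAT instance, take one input for each of the $2n$ literals and two further inputs $\alpha,\beta$. The training set consists of the $r+n+2$ examples

$$(\{\alpha\};0)\,,\qquad(\{\alpha\}\cup C_k;1)\qquad(k=1,\dots,r)\,, \tag{5}$$

$$(\{\beta\};1)\,,\qquad(\{\beta,v_i,\bar v_i\};0)\qquad(i=1,\dots,n)\,. \tag{6}$$

Suppose that a satisfying assignment exists, and put $w_0=-2$. Give $\alpha$ and every true literal weight $1$ and delay $0$. Give $\beta$ weight $2$ and delay $1$, and give every false literal weight $-1$ and delay $1$. The excitations are as follows.

| Input | $0\le t<1$ | $1\le t<2$ | $t\ge2$ | Output |
|---|---|---|---|---|
| $\{\alpha\}$ | $-1$ | $-2$ | $-2$ | $0$ |
| $\{\alpha\}\cup C_k$ | $\ge0$ | $\le-2$ | $-2$ | $1$ |
| $\{\beta\}$ | $-2$ | $0$ | $-2$ | $1$ |
| $\{\beta,v_i,\bar v_i\}$ | $-1$ | $-1$ | $-2$ | $0$ |

The entry $\ge0$ holds because $C_k$ contains a true literal. All the examples are therefore classified correctly, using only delays in $\{0,1\}$.

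Conversely, take any consistent neuron with arbitrary delays. By (3) and (5), each clause contains a literal of positive weight. By (4) and (6), two complementary literals never both have positive weight. Hence some assignment makes all literals of positive weight true, and it satisfies every clause. □

Taking $\Delta=\{0,1\}$ gives the hardness result of [3] for adjustable weights, and taking $\Delta=[0,\infty)$ gives that of [7].

The same instances handle the *approximation problem*, which asks whether some neuron misclassifies at most a given positive number of examples. Add $(\emptyset;1)$ to (5)–(6) and allow one error. A neuron that classifies the new example correctly has $w_0\ge0$. It then fires on every input once all pulses have ended, so it errs on all $n+1\ge2$ negative examples. Consequently, a neuron makes at most one error iff it is consistent with (5)–(6). This reproves [8, Theorem 3].

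**Corollary 4.** *For binary firing rates and arbitrary delays, the approximation problem is NP-hard, even when just one error is allowed.*

## 4 Conclusion

The NP-hardness of training a perceptron with programmable delays follows from presenting the clauses of a formula as positive examples and the zero vector as a negative one. Binary firing rates require only one input per literal and two auxiliary inputs. In both reductions the assignment is recovered without any information about the delays, so the synchronization stage of the earlier proofs disappears. The method needs adjustable weights, and therefore does not replace the argument of [3] for fixed weights. We have not treated membership in NP or the separate representation problem studied in [8].

## References

1. Boros, E., Ibaraki, T., Makino, K.: Error-free and best-fit extensions of partially defined Boolean functions. Information and Computation **140** (2) (1998) 254–283
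2. Cook, S.A.: The complexity of theorem-proving procedures. In: Proceedings of the Third Annual ACM Symposium on Theory of Computing. ACM Press, New York (1971) 151–158
3. Maass, W., Schmitt, M.: On the complexity of learning for spiking neurons with temporal coding. Information and Computation **153** (1) (1999) 26–46
4. Manurangsi, P., Reichman, D.: The computational complexity of training ReLU(s). arXiv:1810.04207 (2018)
5. Megiddo, N.: On the complexity of polyhedral separability. Discrete & Computational Geometry **3** (1988) 325–337
6. Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. Journal of the ACM **35** (4) (1988) 965–984
7. Šíma, J., Sgall, J.: On the nonlearnability of a single spiking neuron. Neural Computation **17** (12) (2005) 2635–2647
8. Šíma, J.: On the complexity of training a single perceptron with programmable synaptic delays. In: Proceedings of the 14th International Conference on Algorithmic Learning Theory (ALT 2003). LNCS, Vol. 2842. Springer-Verlag, Berlin (2003) 221–233
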